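# On the Limits of Mirror Descent for Pairwise Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kar et al. (2013) gave guarantees for online similarity and metric learning that are dimension free over the Frobenius ball. We determine how far this class can be enlarged among Schatten norm balls. For metric learning, every larger ball slows the rate. For bilinear similarities, all-pairs regret $\Theta(\sqrt n)$ and excess risk $\Theta(n^{-1/2})$ remain attainable over the entire operator norm ball. Our main result is that neither their algorithm nor lazy mirror descent, with any sequence of regularizers fixed in advance, attains this rate. The best such method has excess risk $\Theta(n^{-1/4})$ on i.i.d. streams. The corresponding regret barrier of $n^{3/4}$ survives arbitrary coordinatewise adaptivity. The bounds are tight in every dimension and for every Schatten exponent $p\ge2$. For losses of order $k$, mirror descent needs $\epsilon^{-2k}$ points where $\epsilon^{-2}$ suffice.

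## 1. Introduction

In similarity learning one seeks a matrix $W$ whose scores $x^\top Wx'$ agree with side information about pairs of points. An online learner pairs each new point, the *head*, with earlier points, the *tails*. Wang et al. (2012) showed that regret bounds in this model yield risk bounds. Kar et al. (2013) sharpened the conversion with a Rademacher complexity that holds the head fixed, and analyzed a projected gradient method called OLP. Over the Frobenius ball, their results give a dimension free $n^{-1/2}$ rate when all pairs are used. Yang et al. (2021) obtained that rate while storing one point.

These guarantees scale with the Frobenius norm of the competitor. They lose a factor $\sqrt d$ even against the ordinary inner product $W=I$. The usual remedy is to choose a regularizer suited to the class (Kakade et al., 2012). For first order problems this remedy is essentially complete. Srebro et al. (2011) proved that mirror descent with a suitable regularizer is nearly optimal whenever hypotheses and gradients range over fixed symmetric convex sets.

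We show that with pairwise losses the factor $\sqrt d$ can be removed entirely, but no regularizer chosen in advance removes it. A pairwise gradient is an average over tails. It can be large in a few directions or small in many, and the stream decides which directions are the large ones. A fixed regularizer must be cautious in all of them.

Playing a problem that needs small steps against one that needs large steps is a known idea. Streeter & McMahan (2010) used it to separate gradient descent with a global step size from coordinatewise step sizes. Levy & Duchi (2019) gave lower bounds for quadratic regularizers, in problems where another mirror descent is optimal. Our bounds must hold for all regularizers at once. We obtain them from a single property, the monotonicity of the map from gradient sums to hypotheses.

**Our Contributions:**

(a) We determine, within a factor of 2, the dimension free minimax regret over the operator norm ball for every fixed pairing schedule.

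(b) We determine, within constants, the best excess risk of lazy mirror descent over every Schatten ball with $p\ge2$. The lower bound also holds for OLP.

(c) We prove the corresponding regret lower bound for regularizers that adapt to the entrywise magnitudes of the gradients.

(d) We show that the gap widens with the order of the loss, and that metric learning admits no analogue of (a).

## 2. Problem Setup

A point is $z=(x,y)$, where $x\in\mathbb R^d$, $\|x\|_2\le1$, and $y$ lies in an arbitrary label set. We consider losses
$$\ell(W,z,z')=\phi(x^\top Wx';y,y'),$$
where $\phi(\cdot;y,y')$ is convex, is 1-Lipschitz, and maps $[-1,1]$ into $[0,3]$. The hypothesis class $\mathcal W$ is the unit ball of the Schatten $p$-norm, for $2\le p\le\infty$. For $p=2$ this is the Frobenius ball. For $p=\infty$ it contains every bilinear similarity bounded by 1.

At step $t=2,\dots,n$ the learner holds $W_{t-1}\in\mathcal W$, receives $z_t$, and pays $\hat{\mathcal L}_t(W_{t-1})$, where
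$$\hat{\mathcal L}_t(W)=\sum_{\tau<t}\pi_{t,\tau}\,\ell(W,z_t,z_\tau).$$
The *schedule* $\pi$ consists of probability vectors $\pi_{t,\cdot}$ chosen independently of the stream. The *all-pairs* schedule has $\pi_{t,\tau}=1/(t-1)$. Every stream oblivious buffer policy of Kar et al. also defines a schedule. We write $G_t$ for a subgradient of $\hat{\mathcal L}_t$ at $W_{t-1}$. The regret is
$$\mathfrak R_n=\sum_{t=2}^n\hat{\mathcal L}_t(W_{t-1})-\min_{W\in\mathcal W}\sum_{t=2}^n\hat{\mathcal L}_t(W).$$

For i.i.d. streams, let $\mathcal L(W)=\mathbb E\,\ell(W,z,z')$ and $\Delta(W)=\mathcal L(W)-\min_{\mathcal W}\mathcal L$. Following Kar et al., we measure the excess risk of the ensemble, here in expectation:
$$\mathcal E_n=\frac1{n-1}\sum_{t=2}^n\mathbb E\,\Delta(W_{t-1}).$$

The price of using mirror descent will turn out to be
$$D=\min\{d,\sqrt n\}^{1/2-1/p}.$$
Hidden constants never depend on $d$, $n$ or $p$.

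## 3. Regret Bounds for the Operator Norm Ball

With the head $x$ fixed, the score is the linear function $\langle W^\top x,\cdot\rangle$, and $\|W^\top x\|_2\le1$. The complexity of Kar et al. is therefore at most $1/\sqrt n$, even for $p=\infty$. Their argument gives the following (Appendix A).

**Lemma 1.** *With the all-pairs schedule, every algorithm satisfies $\mathcal E_n\le\mathbb E\,\mathfrak R_n/(n-1)+O(1/\sqrt n)$.*

To control regret we fix the tail instead. Define
$$\lambda_\tau=\Big(\sum_{t\le n}\pi_{t,\tau}^2\Big)^{1/2},\qquad \Lambda=\sum_\tau\lambda_\tau .$$

**Algorithm 1.** Before step $t$, choose
$$W_{t-1}\in\arg\min_{W\in\mathcal W}\ \sum_{i<t}\langle G_i,W\rangle+\frac12\sum_{\tau<t}\lambda_\tau\|Wx_\tau\|_2^2 .$$

The algorithm knows $n$ and draws any coins of the buffer policy in advance. Besides the buffer it keeps two accumulators, $\sum_iG_i$ and $\sum_\tau\lambda_\tau x_\tau x_\tau^\top$.

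**Theorem 2.** *Fix a schedule. Algorithm 1 has regret at most $\Lambda$ on every stream. Conversely, let $p=\infty$, $d\ge2n$ and $\phi(u;y,y')=1-yu$ with $y\in\{\pm1\}$. Then every algorithm has expected regret at least $\Lambda/2$ on some stream.*

Appendix B proves the theorem and evaluates $\Lambda$ in three cases.

| Schedule | $\Lambda$ |
|---|---|
| All pairs | at most $3\sqrt n$ |
| RS-x reservoir of Kar et al., any size $s<n$ | at most $9\sqrt n$ in expectation |
| FIFO buffer of size $s\le n/4$ | $\Theta(n/\sqrt s)$ |

With all pairs, Lemma 1 now gives $\mathcal E_n=O(1/\sqrt n)$ for all $d$ and $p$. The usual biased coin example shows that this is optimal already for $d=1$.

The analysis is the standard one for growing regularizers (McMahan, 2017). Related preconditioners appear in Crammer & Chechik (2012) and Gupta et al. (2018). In particular, one-sided Shampoo (Xie et al., 2025; An et al., 2025) has guarantees governed by $\operatorname{tr}(\sum_tG_t^\top G_t)^{1/2}$. Appendix B shows that this quantity is at most $\Lambda$ on every pairwise stream. The next two sections show what is lost without such data dependence.

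## 4. Lower Bounds for Mirror Descent on I.I.D. Streams

A map $F$ from matrices into $\mathcal W$ is *monotone* if $\langle F(S)-F(S'),S-S'\rangle\ge0$ for all $S,S'$. We call an algorithm a *mirror descent* if
$$W_t=F_t(S_t),\qquad S_t=-\sum_{i\le t}\eta_{t,i}G_i,$$
where each $F_t$ is monotone and
$$\eta_{t,i}\ge0,\qquad \eta_{t,t}=1,\qquad \sum_{i\le t}\eta_{t,i}\le2n. \tag{1}$$
The maps and weights may be random and may depend on $d,n,p,\phi$ and the schedule, but not on the stream.

For any regularizer $R$, a selection $F(S)\in\arg\min_{W\in\mathcal W}\{R(W)-\langle S,W\rangle\}$ is monotone: add the optimality inequalities at $S$ and $S'$. The definition thus covers lazy mirror descent, or dual averaging, with arbitrary time-varying regularizers. It also covers updates $\nabla R(W_t)=\nabla R(W_{t-1})-\eta_tG_t$ that stay in $\mathcal W$. Taking $\eta_{t,i}=\eta_i/\eta_t$, condition (1) admits constant steps, steps $\eta/\sqrt t$, and all increasing steps.

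**Theorem 3.** *There is a weighted absolute loss with the following property. For all $d$, $p$ and $n>2$, every schedule, and every mirror descent, some distribution has*
$$\mathcal E_n=\Omega(D/\sqrt n).$$
*The same holds for Euclidean projected gradient descent started at $0$, with predetermined steps $\eta_t>0$ satisfying $\sum_{i\le t}\eta_i\le2n\eta_t$. In particular it holds for OLP, with any step scale and any buffer size.*

The proof compares two distributions. In the first, every entry of $W$ receives a weak signal, so an accurate $F_t$ must be steep along a typical entry. The second adds a few frequent points that load one random entry heavily. Along that entry the gradient sum makes jumps of constant size, and a steep monotone map cannot hold the entry near a random target. Appendix C quantifies this conflict and Appendix D completes the proof.

**Theorem 4.** *With the all-pairs schedule, mirror descent with unit weights and regularizer $\frac{\sqrt n}{2D}\|W\|_F^2$ has regret $O(D\sqrt n)$ on every stream. Hence $\mathcal E_n=O(D/\sqrt n)$.*

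The proof is in Appendix E.

### 4.1 Discussion of the bounds

No fixed regularizer improves on the Euclidean one by more than a constant factor. For $p=\infty$, the rate $\sqrt{d/n}$ inherited from the Frobenius analysis is tight for mirror descent up to $d=\sqrt n$. Beyond that point the rate is $n^{-1/4}$, while Algorithm 1 attains $n^{-1/2}$.

There is no conflict with Srebro et al. (2011), because the set of possible pairwise gradients depends on the past. Theorem 3 shows that their universality theorem has no pairwise analogue for this family of algorithms, even on i.i.d. data.

## 5. Lower Bounds for Adaptive Regularizers

Call a deterministic algorithm *entrywise adaptive* if $W_t=F_t(-\sum_{i\le t}G_i)$, where the monotone map $F_t$ may depend arbitrarily on the absolute values of all entries of $G_2,\dots,G_t$. This includes dual averaging with step sizes computed from Frobenius norms of gradients. It also includes the dual averaging form of diagonal AdaGrad (Duchi et al., 2011).

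**Theorem 5.** *There is a label affinity $Y(y,y')\in[-1,1]$ with the following property. Take the hinge loss $(1-Y(y,y')\,x^\top Wx')_+$ and the all-pairs schedule. For all $d$, $p$ and $n\ge32$, every entrywise adaptive algorithm has regret $\Omega(D\sqrt n)$ on some stream.*

The proof (Appendix F) works in a Hadamard basis, so that gradient magnitudes reveal nothing about the heavily loaded direction. All penalties in it are linear on $\mathcal W$. The bound therefore also applies to following the regularized leader on the true penalties.

## 6. Applications

**Metric learning.** Kar et al. obtain the same bounds, up to constants, for similarities and for Mahalanobis metrics. Beyond $p=2$ the two problems separate.

**Theorem 6.** *Replace the score by $\frac14(x-x')^\top W(x-x')$ and require $W\succeq0$. There is a loss for which, when $d\ge16n$, every algorithm has $\mathcal E_n=\Omega(n^{-1/p})$ on some distribution.*

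The proof (Appendix G) is a routine argument about unseen coordinates. For $p=\infty$, the need for dimension dependence is due to Verma & Branson (2015). In high dimension the excess risks compare as follows.

| Problem | $p=2$ | General $p$ | $p=\infty$ |
|---|---|---|---|
| Similarity, best algorithm | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Similarity, best mirror descent | $n^{-1/2}$ | $n^{-1/4-1/(2p)}$ | $n^{-1/4}$ |
| Metric, lower bound for all algorithms | $n^{-1/2}$ | $n^{-1/p}$ | $1$ |

**Higher order losses.** Let $\mathcal W$ consist of the $k$-linear forms bounded by 1 on unit vectors, and let the loss be $\phi(W(x_1,\dots,x_k);y_1,\dots,y_k)$. A tail $\tau$ is now an ordered tuple of $k-1$ distinct indices below $t$, and steps run over $t=k,\dots,n$. The all-pairs schedule becomes the uniform distribution on tails. In Algorithm 1, $Wx_\tau$ denotes the vector obtained by inserting the tail into the last $k-1$ arguments of $W$.

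**Theorem 7.** *Let $n>k\ge2$. With the uniform schedule, Algorithm 1 has regret at most $3(k-1)\sqrt n$ and excess risk $O(1/\sqrt n)$. Theorems 3 and 4 hold with $D=\min\{d,n^{1/k}\}^{(k-1)/2}$. Hidden constants depend only on $k$.*

In high dimension the best mirror descent thus has excess risk $\Theta(n^{-1/(2k)})$.

## 7. Conclusion

The conversion of Kar et al. stays dimension free for all bounded bilinear similarities. Among the Schatten balls considered here, their algorithm and lazy mirror descent can keep the optimal rate only for the Frobenius ball.

Three cases remain open. Our risk lower bound concerns the ensemble and does not cover the averaged matrix. We treat projection steps only in the Euclidean case. Finally, our constructions use rich labels, and we do not know the exponent of mirror descent for the binary affinity $Y(y,y')=yy'$.

## References

An, K. et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.

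Crammer, K. and Chechik, G. Adaptive regularization for weight matrices. *ICML*, 2012.

Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

Gupta, V., Koren, T., and Singer, Y. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

Kar, P., Sriperumbudur, B., Jain, P., and Karnick, H. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*, 2013.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Levy, D. and Duchi, J. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.

McMahan, H. B. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 18, 2017.

Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NIPS*, 2011.

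Streeter, M. and McMahan, H. B. Less regret via online conditioning. arXiv:1002.4862, 2010.

Verma, N. and Branson, K. Sample complexity of learning Mahalanobis distance metrics. *NIPS*, 2015.

Wang, Y., Khardon, R., Pechyony, D., and Jones, R. Generalization bounds for online learning algorithms with pairwise loss functions. *COLT*, 2012.

Xie, S., Wang, T., Reddi, S., Kumar, S., and Li, Z. Structured preconditioners in adaptive optimization: A unified analysis. *ICML*, 2025.

Yang, Z., Lei, Y., Wang, P., Yang, T., and Ying, Y. Simple stochastic and online gradient descent algorithms for pairwise learning. *NeurIPS*, 2021.

## A. Proof of Lemma 1

Appendices A–E treat the Schatten balls ($k=2$) and the class of Theorem 7 together, so they also prove that theorem. Constants may depend on $k$.

Let $P$ be the data distribution and $\tilde{\mathcal L}_t(W)=\mathbb E_{z_t}\hat{\mathcal L}_t(W)$. We have $\mathbb E\hat{\mathcal L}_t(W_{t-1})=\mathbb E\tilde{\mathcal L}_t(W_{t-1})$. For fixed $W$ we also have $\mathbb E\hat{\mathcal L}_t(W)=\mathcal L(W)$. Hence
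$$\sum_t\mathbb E\Delta(W_{t-1})\le\mathbb E\mathfrak R_n+\sum_t\mathbb E\sup_W\big(\mathcal L(W)-\tilde{\mathcal L}_t(W)\big).$$

Put $m=\lfloor(t-1)/(k-1)\rfloor$. The function $\tilde{\mathcal L}_t$ is an average, over permutations of the past, of integrals of $\ell$ against $P\otimes Q_2\otimes\dots\otimes Q_k$. Here the $Q_j$ are empirical measures of disjoint groups of $m$ points. By convexity it suffices to treat one permutation.

Replace the $Q_j$ by $P$ one at a time. In each difference, move the supremum inside the integral over the other $k-1$ arguments, whose measures are independent of $Q_j$. With those arguments fixed, the score is $\langle u,x\rangle$ for some $\|u\|_2\le1$.

The contraction inequality (Ledoux & Talagrand, 1991) says that applying a 1-Lipschitz function to each term does not increase a Rademacher average taken without absolute values. Together with symmetrization, it bounds each difference by $\frac2m\mathbb E\|\sum_{i\le m}\epsilon_ix_i\|_2\le2/\sqrt m$. Summing over $j$ and $t$ gives $O(\sqrt n)$. ∎

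## B. Proof of Theorem 2

**Upper bound.** Discard tails with $\lambda_\tau=0$. Define
$$\|V\|_t^2=\sum_{\tau<t}\lambda_\tau\|Vx_\tau\|_2^2,\qquad \Phi_t(W)=\tfrac12\|W\|_t^2+\sum_{i<t}\langle G_i,W\rangle,\qquad \nu_t=\sum_{\tau<t}\frac{\pi_{t,\tau}^2}{\lambda_\tau}.$$
Then $\sum_t\nu_t=\Lambda$. The Lipschitz property and Cauchy–Schwarz give
$$|\langle G_t,V\rangle|\le\sum_{\tau<t}\pi_{t,\tau}\|Vx_\tau\|_2\le\sqrt{\nu_t}\,\|V\|_t .$$
Since $W_{t-1}$ minimizes the quadratic $\Phi_t$ over a convex set, every $W\in\mathcal W$ satisfies
$$\begin{aligned}\Phi_{t+1}(W)&\ge\Phi_t(W_{t-1})+\tfrac12\|W-W_{t-1}\|_t^2+\langle G_t,W\rangle\\&\ge\Phi_t(W_{t-1})+\langle G_t,W_{t-1}\rangle-\nu_t/2.\end{aligned}$$
The first minimum is $0$, so telescoping gives
$$\sum_t\langle G_t,W_{t-1}-W\rangle\le\tfrac12\|W\|_{n+1}^2+\Lambda/2\le\Lambda.$$
The last step uses $\|Wx_\tau\|_2\le1$. Convexity of the penalties finishes the argument.

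**Lower bound ($k=2$).** Let $v_\tau=(\pi_{t,\tau}/\lambda_\tau)_{t\le n}\in\mathbb R^n$, with $\pi_{t,\tau}=0$ for $t\le\tau$ and $v_\tau=0$ if $\lambda_\tau=0$. Take $x_t=(e_t,v_t)/\sqrt2$ and independent fair signs $y_t$. Every algorithm pays $1$ per step in expectation. The matrix
$$W=\begin{pmatrix}0&\operatorname{diag}(y)\\0&0\end{pmatrix}$$
has operator norm 1 and satisfies $y_tx_t^\top Wx_\tau=\pi_{t,\tau}/(2\lambda_\tau)$. Its total penalty is $n-1-\Lambda/2$. ∎

**Uniform schedule.** Let $T_m$ be the number of tails with indices in $[m]$. For $u\ge m\ge k-1$ we have $T_m/T_u\le m/u$. A tail with largest index $m$ therefore has
$$\lambda_\tau^2\le T_m^{-2}\sum_{u\ge m}(m/u)^2\le2m/T_m^2.$$
There are $(k-1)T_m/m$ such tails. Hence $\Lambda\le(k-1)\sum_{m<n}\sqrt{2/m}\le3(k-1)\sqrt n$.

**Buffers ($k=2$).** By the triangle inequality, steps $t\le s+1$ contribute at most $3\sqrt{s+1}$ to $\Lambda$. Each later stay of length $T$ in a buffer slot contributes at most $\sqrt T/s$.

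Under FIFO each point has one stay, of length at most $s$. Each $\tau\in[s,n-s]$ has $\lambda_\tau=1/\sqrt s$ exactly. Thus $\Lambda=\Theta(n/\sqrt s)$.

RS-x refills all slots at time $s+1$. At each later time $\tau$ it overwrites each slot with probability $1/\tau$. A stay beginning at time $\tau$ has $\mathbb P(T\ge l)\le\tau/l$, so $\mathbb E\sqrt T\le2\sqrt\tau$. Thus $\mathbb E\Lambda\le5\sqrt{s+1}+\sum_{\tau\le n}2/\sqrt\tau\le9\sqrt n$.

**The Shampoo quantity ($k=2$).** Write $G_t=x_tu_t^\top$. Then $\sum_tG_t^\top G_t\preceq\sum_tu_tu_t^\top$. So $\operatorname{tr}(\sum_tG_t^\top G_t)^{1/2}$ is at most the trace norm of the matrix with rows $u_t$. That matrix is a sum over $\tau$ of rank one matrices of norm at most $\lambda_\tau$, so its trace norm is at most $\Lambda$.

## C. A Dichotomy for Monotone Maps

Let $U_1,\dots,U_M$, with $M\le n$, and $\rho>0$ satisfy
$$|\langle U_a,W\rangle|\le1,\qquad \frac1M\sum_a\langle U_a,W\rangle^2\le\rho^2\qquad\text{for all }W\in\mathcal W. \tag{2}$$
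Fix $0<\beta\le1$ and $0<\epsilon\le J$, and put
$$\gamma=\epsilon\sqrt{M/n},\qquad A=\min\{1,\rho/\beta\}.$$
Draw $\sigma\in\{\pm1\}^M$, $c\in[M]$ and $b\in[-A,A]$ uniformly and independently. Write $\operatorname{cor}(W)=\frac1M\sum_a\sigma_a\langle U_a,W\rangle$. By (2), $|\operatorname{cor}(W)|\le\rho$ on $\mathcal W$.

**Lemma 8.** *Let $F$ be a monotone map into $\mathcal W$, and let $N_a\ge0$ satisfy $\sum_aN_a\le2\gamma n$. The pair $(F,N)$ may be random, provided it is independent of $(\sigma,c,b)$. Put $S=\sum_aN_a\sigma_aU_a$ and $w(\xi)=\langle U_c,F(S+\xi U_c)\rangle$. Define*
$$g=\mathbb E\operatorname{cor}(F(S)),\qquad q=\mathbb E\inf_{|\xi-\xi'|\ge2J}\frac{|w(\xi)-b|+|w(\xi')-b|}2 .$$
*Then $g\le\beta\rho/2$ or $q\ge\beta^3\gamma\rho/(192\epsilon)$.*

*Proof.* Given $F,N,c$ and the signs other than $\sigma_c$, define
$$f(u)=\Big\langle U_c,\ F\Big(\sum_{a\ne c}N_a\sigma_aU_a+uU_c\Big)\Big\rangle.$$
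This function is nondecreasing, and $w(\xi)=f(\sigma_cN_c+\xi)$. Let $\bar f$ be $f$ clipped to $[-A,A]$, and let $\delta=\bar f(N_c)-\bar f(-N_c)$.

*Step 1: a large $g$ forces a large $\delta$.* Since $c$ is uniform and independent of $F(S)$, we have $g=\mathbb E\,\sigma_cw(0)$ and $\mathbb E\,w(0)^2\le\rho^2$. If $A=1$, clipping has no effect. Otherwise it changes $w(0)$ by at most $w(0)^2/(4A)$, whose mean is at most $\beta\rho/4$. Averaging over $\sigma_c$ gives
$$g\le\beta\rho/4+\mathbb E\delta/2.$$
So $g>\beta\rho/2$ implies $\mathbb E\delta>\beta\rho/2$.

*Step 2: a large $\delta$ forces a large $q$.* Divide $[-N_c,N_c]$ into $m\le1+N_c/J$ intervals $[u_{l-1},u_l]$ of length at most $2J$. Put $\delta_l=\bar f(u_l)-\bar f(u_{l-1})$.

Suppose $\bar f(u_{l-1})<b<\bar f(u_l)$. Of any two points at distance at least $2J$, one point $u$ lies outside $(u_{l-1},u_l)$. At that point, monotonicity gives
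$$|f(u)-b|\ge|\bar f(u)-b|\ge\min\{b-\bar f(u_{l-1}),\ \bar f(u_l)-b\}.$$
The right side integrates to $\delta_l^2/4$ over these values of $b$. The density of $b$ is $1/(2A)$, and the definition of $q$ has a further factor $1/2$. Therefore
$$q\ge\mathbb E\frac{\sum_l\delta_l^2}{16A}\ge\mathbb E\frac{\delta^2}{16Am}\ge\frac{(\mathbb E\delta)^2}{16A\,\mathbb Em},$$
using Cauchy–Schwarz twice.

Finally, $\gamma\,\mathbb Em\le\gamma+2\gamma^2n/(MJ)\le3\epsilon$ and $A\le\rho/\beta$. Substituting $\mathbb E\delta>\beta\rho/2$ gives the claim. ∎

## D. Proof of Theorem 3

**Directions.** Let $r=\min\{d,\lfloor n^{1/k}\rfloor\}$ and $M=r^k$. For $a\in[r]^k$ put $U_a=e_{a_1}\otimes\dots\otimes e_{a_k}$ and $W_a=\langle U_a,W\rangle$.

On a Schatten ball, $\sum_aW_a^2\le r^{1-2/p}$. On the order $k$ class, every fiber of $W$ has norm at most 1, so $\sum_aW_a^2\le r^{k-1}$. Reading $p=\infty$ in the latter case, (2) holds in both cases with $\rho=r^{-1/2-1/p}$. Moreover $\rho\sqrt M=\Omega(D)$.

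View $\sigma$ as a tensor. Its operator norm is at most twice its largest value on $k$-tuples from a $\frac1{2k}$-net of the unit sphere of $\mathbb R^r$. Such a net exists with at most $(1+4k)^r$ points, and each value is 1-subgaussian. Thus
$$\mathbb E\|\sigma\|_{\rm op}\le\sqrt r/\beta,\qquad\text{where }1/\beta=2\sqrt{2k\log(1+4k)}.$$
The tensor $\sigma/(r^{1/p}\|\sigma\|_{\rm op})$ belongs to $\mathcal W$. Jensen's inequality gives
$$\mathbb E\max_{W\in\mathcal W}\operatorname{cor}(W)\ge\beta\rho. \tag{3}$$

Use this $\beta$ in Appendix C, and set
$$J=\tfrac12(2k)^{1-k},\qquad \kappa=\tfrac13(2k)^{-k},\qquad \epsilon=\min\{J,\kappa\beta^3/384\}.$$
Then $\gamma\rho=\Omega(D/\sqrt n)$.

**Distributions.** With probability $1/2$ a point is *light*, and its feature is $e_i$ for a uniform $i\in[r]$. For each $j\in[k]$, with probability $1/(2k)$ it is *heavy of type $j$*, and its feature is $e_{c_j}$. A point of type 1 also draws a target $v$ uniformly from $\{-2,2,b\}$. Tuples incur the following losses.

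- A tuple of light points with indices $a$ has loss $\gamma|W_a-2\sigma_a|$.
- A tuple with types $1,\dots,k$, in that order, has loss $\theta|W_c-v|$.
- Every other tuple has loss $0$.

We call the distribution *quiet* if $\theta=0$ and *loud* if $\theta=1$. One weighted absolute loss realizes all these distributions. A label records the point's light index or heavy type, together with a table of weights and targets. The loss looks up the tails in the head's table.

Since $|W_a|\le1$, the risk on $\mathcal W$ is
$$\mathcal L(W)=\text{const}-2^{-k}\gamma\operatorname{cor}(W)+\theta\kappa|W_c-b|.$$
In the loud case, comparing with $bU_c\in\mathcal W$ gives
$$\Delta_{\rm loud}(W)\ge\kappa|W_c-b|-\gamma\rho. \tag{4}$$

**Coupling.** Run the two cases with the same light indices, heavy types, choices among the three targets, schedule and internal randomness. All of these are independent of $(\sigma,c,b)$. Fix $t\in[k,n]$.

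Let $H\in[0,1]$ be the total weight at step $t$ of tails with types $2,\dots,k$. Its mean is $2J$, so $\mathbb P(H\ge J)\ge J$. Let $E$ be the event that $H\ge J$ and that $z_t$ has type 1 and target $\pm2$. Then $\mathbb P(E)\ge J/(3k)$, and $E$ is independent of $(\sigma,c,b)$.

Light tuples have gradients that do not depend on the iterate. In both runs they contribute the same tensor $S=\sum_aN_a\sigma_aU_a$ to $S_t$. The coefficients $N_a\ge0$ do not depend on $(\sigma,c,b)$, and $\sum_aN_a\le2\gamma n$ by (1). Apply Lemma 8 to $F_t$, conditionally on $E$.

In the quiet run $S_t=S$. By (3),
$$\mathbb E[\Delta_{\rm quiet}(W_t)\mid E]\ge2^{-k}\gamma(\beta\rho-g). \tag{5}$$

In the loud run, on $E$, we have $S_t=S+(\xi\pm H)U_c$. Here $\xi$ is determined by earlier steps. The sign is that of the target of $z_t$, so it is fair and independent of $F_t,S,\xi,H,c$ and $b$. Averaging over this sign and using (4),
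$$\mathbb E[\Delta_{\rm loud}(W_t)\mid E]\ge\kappa q-\gamma\rho. \tag{6}$$

By Lemma 8, either the right side of (5) is at least $2^{-k-1}\beta\gamma\rho$, or that of (6) is at least $\gamma\rho$. Excess risks are nonnegative. So if $\theta$ is also drawn uniformly, $\mathbb E\Delta(W_t)=\Omega(\gamma\rho)$ for every $t\in[k,n]$. This covers every member of the ensemble except the first. Average over $t$, and fix the worst $(\theta,\sigma,c,b)$.

**Projected gradient descent.** Define $N_a$ using $\eta_{t,i}=\eta_i/\eta_t$. Let $g=\mathbb E[\operatorname{cor}(W_t)\mid E]$ in the quiet run, so that (5) still holds.

Euclidean projection is nonexpansive. Flipping $\sigma_a$ therefore moves the quiet iterate $W_t$ by at most $2\eta_tN_a$ in Frobenius norm. Hence
$$g\le2\eta_t\gamma n/M=2\eta_t\epsilon^2/\gamma.$$
Either $g\le\beta\rho/2$, in which case (5) suffices, or $\eta_t=\Omega(\gamma\rho)$.

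For the second case, add a third distribution: the loud one with the light losses set to zero. Its iterates have the form $wU_c$, and projection clips $w$ to $[-1,1]$. On $E$, the two possible new values of $w$ differ by at least $\min\{\eta_tJ,2\}$. The conditional excess risk is therefore at least $\frac\kappa2\min\{\eta_tJ,2\}=\Omega(\gamma\rho)$. Average over the three distributions and over $t$ as before. ∎

## E. Proof of Theorem 4

We have $\|G_t\|_F\le1$. The calculation in Appendix B, with the Frobenius regularizer, bounds the regret against any $W'\in\mathcal W$ by
$$\frac{\sqrt n\,\|W'\|_F^2}{2D}+\frac{D\sqrt n}2 .$$
Given a stream and $W\in\mathcal W$, it suffices to find $W'\in\mathcal W$ with $\|W'\|_F=O(D)$ whose total penalty exceeds that of $W$ by $O(D\sqrt n)$. If $d\le n^{1/k}$, take $W'=W$.

Otherwise put $r=\lceil n^{1/k}\rceil$. Let $V$ be the span of the top $r$ eigenvectors of $\sum_{t\le n}x_tx_t^\top$. This matrix has trace at most $n$. Hence, for $u\perp V$ and nonempty $I\subseteq[n]$,
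$$\frac1{|I|}\sum_{i\in I}|\langle u,x_i\rangle|\le\|u\|_2\sqrt{\frac n{r|I|}}. \tag{7}$$

For a Schatten ball, let $\Pi$ project onto the span of $V$ and the top $r$ right singular vectors of $W$. Take $W'=W\Pi\in\mathcal W$. Then $\|W'\|_F\le(2r)^{1/2-1/p}$ and $\|W-W'\|_{\rm op}\le r^{-1/p}$. Apply (7) with $u=(W-W')^\top x_t$ and $I=[t-1]$, and sum over $t$. The total penalty changes by at most $2nr^{-1/2-1/p}=O(D\sqrt n)$.

For order $k$, let $\Pi$ project onto $V$, and take $W'=W(\cdot,\Pi\,\cdot,\dots,\Pi\,\cdot)\in\mathcal W$. Then $\|W'\|_F^2\le r^{k-1}$. Insert the projections one at a time. With the other tail indices fixed, each insertion changes the score by $\langle u,x_i\rangle$, where $u\perp V$, $\|u\|_2\le1$, and $i$ is uniform over $t-k+1$ indices. By (7), the total penalty changes by at most $2(k-1)n/\sqrt r=O(D\sqrt n)$. ∎

## F. Proof of Theorem 5

Let $r$ be the largest power of two with $r\le\min\{d,\sqrt n\}$. Let $h_1,\dots,h_r$ be an orthonormal basis of $\mathbb R^r$ with all entries $\pm r^{-1/2}$. In Appendix C take
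$$U_a=h_ah_a^\top,\qquad M=r,\qquad \rho=r^{-1/p},\qquad \beta=1,\qquad J=\tfrac18,\qquad \epsilon=\tfrac1{64\cdot192}.$$
Condition (2) holds because the $U_a$ are orthonormal rank one matrices and the leading $r\times r$ block of $W$ has squared Frobenius norm at most $r^{1-2/p}$. Lemma 8 now reads: $g\le\rho/2$ or $q\ge64\gamma\rho$.

**Available penalties.** Each label lists its own position and its affinities to earlier positions. A single function $Y$ then realizes any choice of affinities. Put $m=r\lfloor n/(4r)\rfloor\ge n/8$. Begin the stream with $m$ copies of $h_c$ and $m/r$ copies of each of $e_1,\dots,e_r$, with all affinities zero. At a later step $t$, three kinds of step are available. Affinities not mentioned are zero.

- *Heavy, with sign $\varsigma$.* The head is $h_c$, with affinity $\varsigma J(t-1)/m$ to the initial copies of $h_c$. The penalty is $1-\varsigma J\langle U_c,W\rangle$.
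- *Light, with index $a$.* The head is $h_a$, with affinity $\gamma\sigma_a\,r\,h_a(j)(t-1)/m$ to the initial copies of $e_j$. The penalty is $1-\gamma\sigma_a\langle U_a,W\rangle$.
- *Idle.* The penalty is $1$.

All affinities have absolute value below 1, since $t-1<8m$ and $\gamma\sqrt r\le\epsilon$. The hinge is therefore linear on $\mathcal W$, as these formulas require.

**Two streams.** Continue with $m$ blocks of two steps, and then idle until step $n$. Each block is independently light or heavy with probability $1/2$. A light block is a light step with a fresh uniform index, followed by an idle step. A heavy block draws a fresh fair sign $\varsigma$ and makes two heavy steps.

- In the *quiet* stream, the signs are $\varsigma$ and $-\varsigma$.
- In the *loud* stream, the first sign is $+1$ if the current iterate has $\langle U_c,W\rangle\le b$, and $-1$ otherwise. The second sign is $\varsigma$.

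All entries in the leading block of a gradient have the same absolute value: $J/r$, $\gamma/r$ or $0$, according to the kind of step. Thus $F_t$ is determined by the block types so far. It is the same in both streams and is independent of $\sigma,c,b$ and the fresh signs.

**Regret in one block.** In the quiet stream, compare with $\rho\sum_a\sigma_aU_a\in\mathcal W$. A light block starting at $W$ has expected regret $\gamma(\rho-\operatorname{cor}(W))\ge0$. A heavy block starting at $W$, with negative gradient sum $S$, has regret
$$-\varsigma J\langle U_c,W\rangle+\varsigma J\langle U_c,F(S+\varsigma JU_c)\rangle,$$
where $F$ is the map applied after its first step. Averaged over $\varsigma$, this is nonnegative by monotonicity.

In the loud stream, compare with $bU_c\in\mathcal W$. A light block has expected regret at least $-2\gamma\rho$. A heavy block starting at $W$ has expected regret $J|\langle U_c,W\rangle-b|$.

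**Combining the streams.** Fix a block other than the first, and condition on the preceding block being heavy. In the quiet stream the heavy gradients cancel. The negative gradient sum at the start of the block is then $S=\sum_aN_a\sigma_aU_a$, where $N_a/\gamma$ counts the earlier light steps with index $a$. In the loud stream it is $S+(\xi\pm J)U_c$, with a fresh fair sign. So Lemma 8 applies.

The types of the preceding and current blocks are independent and fair. The unconditional expected regrets $Q_0$ (quiet) and $Q_1$ (loud) in this block therefore satisfy
$$Q_0\ge\tfrac14\gamma(\rho-g),\qquad Q_1\ge\tfrac1{32}q-\gamma\rho.$$
We always have $g\le\rho$ and $q\ge0$. Either case of the lemma thus gives $16Q_0+Q_1\ge\gamma\rho$. For the first block, the same combination is at least $-\gamma\rho$. Summing,
$$16\,\mathbb E\mathfrak R_n^{\rm quiet}+\mathbb E\mathfrak R_n^{\rm loud}\ge(m-2)\gamma\rho=\Omega(D\sqrt n).$$
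The algorithm is deterministic, so some realization of one of the two constructions is a fixed stream with the claimed regret. ∎

## G. Proof of Theorem 6

Let $m=16n$ and draw $\sigma\in\{\pm1\}^m$ uniformly. With probability $1/2$ a point is the origin, with label $0$. Otherwise it is $(e_i,\sigma_i)$ for a uniform $i\in[m]$. Take $\phi(u;y,y')=1-yu\,\mathbf 1[y'=0]$. Then
$$\mathcal L(W)=1-\frac1{16m}\sum_{i\le m}\sigma_iW_{ii}.$$

The feasible matrix $m^{-1/p}\operatorname{diag}(\mathbf 1[\sigma_i=1])$ gives the sum an expected value of $m^{1-1/p}/2$. For any learner, the unseen coordinates contribute zero in expectation. The diagonal of $W$ has $\ell_p$ norm at most 1, so the seen coordinates contribute at most $n^{1-1/p}\le m^{1-1/p}/4$. Every member of the ensemble therefore has expected excess risk at least $m^{-1/p}/64$. Average over the ensemble and fix the worst $\sigma$. ∎
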